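# Exact Dropout Scheduling in Mean-Field Theory: Boundary Blocks and a Continuum of Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which distribution of a fixed dropout budget over depth, under a per-layer cap, best preserves the sensitivity of an infinitely wide random network to its input correlation. Earlier work treated weak dropout and two classes of activations by placing each layer at its local fixed point, an approximation that cannot see the order of the layers. We remove this approximation for two scalar correlation maps: an additive one whose slope stays at least $1/2$, and a multiplicative one whose budget is counted in log keep probabilities. Our results hold at any depth and positive input correlation, for any non-affine activation whose clean map $K$ has $K(0)>0$ and $K'(1)<\infty$. Every optimal schedule consists of an input block, possibly empty, and an output block, with no dropout between them. At the edge of chaos we also characterize when the dropout exponent of the additive map exists, and show that it takes every value in $[0,1/2]$.

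## 1. Introduction

Dropout regularizes a network (Srivastava et al., 2014), but it also shortens the depth over which correlations between inputs survive (Schoenholz et al., 2017). If the total amount of dropout is prescribed, which layers should carry it so that propagation suffers least?

Fernandez Sarmiento (2026) studied this question near the edge of chaos. In that work, a dropout field $h$ gives a correlation length of order $h^{-1/2}$ for smooth activations and $h^{-1/3}$ for kinked ones. Schedules are compared by replacing the slope of each layer with its value at that layer's fixed point. Every schedule that saturates some layers and leaves the rest clean is then optimal, and a separate regularization heuristic breaks the tie in favor of the input side. As that paper notes, the replacement can fail for abrupt schedules, which are the ones it recommends.

We maximize the exact response instead. Our main result, Theorem 2, shows that every optimizer has the form
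$$
(H,\dots,H,\;u,\;0,\dots,0,\;v,\;H,\dots,H),
$$
where $H$ is the cap and the first block may be empty. It covers the two scalar channels of Sec. 2, with a slope condition in the additive case. It needs neither a weak-field expansion nor large depth, and it holds in the ordered, critical and chaotic phases. In particular, the front-loaded step is never optimal for propagation.

The input correlation determines how the budget is divided (Theorem 3). If it is at least the fixed point of a saturated layer, all saturated layers go to the output. If it is lower, and the budget is at least one layer short of its maximum, the two blocks have equal lengths up to an additive constant.

At the edge of chaos, Theorem 4 shows what remains of the local approximation. It gives the correct large-depth correlation length for contiguous blocks. For periodically interleaved layers, which it also rates as optimal, the entire predicted gain disappears as dropout becomes weak. Theorem 1 places the smooth and kinked classes in a one-parameter family, whose parameter sets the size of that gain.

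The correlation recursion comes from Poole et al. (2016) and Schoenholz et al. (2017), and its noisy ReLU form from Pretorius et al. (2018). Hayou et al. (2019) distinguished smooth from ReLU-like relaxation. The power series for the map is due to Daniely et al. (2016), and Liang and Tran-Bach (2020) read it as the generating function of a branching process. Dropout makes that process defective in the sense of Sagitov and Minuesa (2016) and Kersting and Minuesa (2020), who study limit behavior for given reproduction laws. Theorem 1 applies classical regular variation, as Slack (1968) did without a defect. Our scheduling problem resembles the rearrangement problems for linear second-order equations of Essén (1986) and Karaa (2004). Our proof rearranges the states of a nonlinear recursion, by a cut-and-insert move related to pyramidal tours in the traveling salesman problem (Gilmore et al., 1985).

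## 2. Mean-Field Background

Consider an infinitely wide MLP at initialization, with activation $\phi$, weight variance $\sigma_w^2/N$ at width $N$, and bias variance $\sigma_b^2$. Suppose its preactivation variance sits at a fixed point $q>0$. The clean correlation map is
$$
K(c)=\frac{\sigma_w^2\,\mathbb E[\phi(u_1)\phi(u_2)]+\sigma_b^2}{q}=\sum_{n\ge0}\pi_nc^n,
$$
where $u_1,u_2$ are centered Gaussians with variance $q$ and correlation $c$. The Hermite expansion of $\phi$ gives $\pi_n\ge0$ and $\sum_n\pi_n=1$ (Daniely et al., 2016).

**Throughout, $K$ is not affine, $K(0)>0$, and $\chi\equiv K'(1)<\infty$.** The condition $K(0)>0$ is automatic when $\chi\le1$. The edge of chaos is $\chi=1$.

Inverted dropout with keep probability $\rho$ and independent masks divides the second moment of the activations by $\rho$. It leaves their cross moment unchanged. This leads to two channels:
$$
\text{(A)}\quad F_h(c)=K(c)-h,\qquad\qquad \text{(M)}\quad F_h(c)=e^{-h}K(c).
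$$

The *additive* channel (A), defined for $0\le h<K(0)$, varies the field at fixed slope and curvature. This is the setting of the scheduling calculation of Fernandez Sarmiento (2026). For $h\le\sigma_b^2/q$ it is realized exactly by taking $h=(1/\rho-1)(1-\sigma_b^2/q)$ and lowering the bias variance by $qh$.

The *multiplicative* channel (M) has $h=-\log\rho$. It is exact for bias-free ReLU networks at any weight scale. It also describes a general activation when $\sigma_w^2$ is multiplied by $\rho$ to preserve the variance. With $c_b=\sigma_b^2/q$, that map is $c_b+\rho(K(c)-c_b)$. For $c>c_b$, the variable $(c-c_b)/(1-c_b)$ turns it into (M) for another kernel satisfying our assumptions.

For $h>0$, the map $F_h$ is convex with $F_h(0)>0$ and $F_h(1)<1$. It therefore has a unique fixed point $c^*(h)\in(0,1)$, with slope $\lambda(h)\in(0,1)$. The correlation length is $\xi(h)=-1/\log\lambda(h)$.

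Fix a depth $L\ge2$, an input correlation $c_1\in(0,1]$, a cap $H>0$ and a budget $B=L\bar h\in(0,LH)$. In (A) we take $H<K(0)$. A *schedule* is a vector $(h_\ell)\in[0,H]^L$ with sum $B$. Along $c_{\ell+1}=F_{h_\ell}(c_\ell)$, define
$$
R=\frac{\partial c_{L+1}}{\partial c_1}=\prod_{\ell=1}^LF'_{h_\ell}(c_\ell),\qquad \xi_{\rm eff}^{-1}=-\frac1L\log R .
$$
A schedule is *optimal* if it maximizes $R$, and one exists by compactness. **For the scheduling results in channel (A), we assume**
$$
K'\big(\min\{c_1,c^*(H)\}\big)\ge\tfrac12. \tag{1}
$$
Channel (M) needs no such condition.

## 3. Universality Classes and Exact Scheduling

### 3.1 Hermite Tails and Critical Exponents

A positive function $g$ is regularly varying with *index* $\sigma$ if $g(kx)/g(x)\to k^\sigma$ for every $k>0$ in the relevant limit. We interpret exponents as indices. Thus $\xi(h)$ has index $-\nu_\rho$, and $m(h)=1-c^*(h)$ has index $1/\delta$, as $h\to0$.

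**Theorem 1.** *In channel (A) with $\chi=1$, every $0<h<K(0)$ satisfies*
$$
\frac{h}{m(h)}\le1-\lambda(h)\le\frac{2h}{m(h)}.
$$
*The exponent $\nu_\rho$ exists if and only if $1-K'(1-m)$ is regularly varying as $m\to0$. The index $s$ of this function then lies in $[0,1]$, and*
$$
\nu_\rho=\frac{s}{1+s},\qquad \delta=1+s .
$$
*For $s<1$, this happens exactly when the tail $\sum_{k>n}k\pi_k$ has index $-s$ as $n\to\infty$. Every $s\in[0,1]$ is attained by some activation.*

App. A gives the proof. It also defines and derives the remaining exponents in Table 1, whose last two rows are those of Fernandez Sarmiento (2026).

**Table 1.** Critical exponents for $0<s\le1$.

| Class | $\nu_t$ | $\beta$ | $\theta_{\rm rel}$ | $\gamma$ | $\delta$ | $\nu_\rho$ | $\alpha$ |
|---|---|---|---|---|---|---|---|
| General $s$ | $1$ | $1/s$ | $1/s$ | $1$ | $1+s$ | $s/(1+s)$ | $1-2/s$ |
| Smooth, $s=1$ | $1$ | $1$ | $1$ | $1$ | $2$ | $1/2$ | $-1$ |
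| Kinked, $s=1/2$ | $1$ | $2$ | $2$ | $1$ | $3/2$ | $1/3$ | $-3$ |

### 3.2 The Budget as a Sum over States

In both channels, dropout is a translation in a suitable measure of decorrelation:
$$
\begin{array}{llll}
\text{(A)}& x=1-c,& G(x)=1-K(1-x),& r(x)=-\log K'(1-x),\\[2pt]
\text{(M)}& x=-\log c,& G(x)=-\log K(e^{-x}),& r(x)=-\log K'(e^{-x}).
\end{array}
$$
The recursion becomes $x_{\ell+1}=G(x_\ell)+h_\ell$. Define the cost
$$
J=\sum_{\ell=1}^Lr(x_\ell).
$$
Then $-\log R$ equals $J$ in (A) and $J+B$ in (M), so optimal schedules are the minimizers of $J$. With $\psi(x)=x-G(x)$, summing the recursion gives
$$
\sum_{\ell=1}^Lh_\ell=\sum_{\ell=1}^L\psi(x_\ell)+x_{L+1}-x_1. \tag{2}
$$
Both cost and budget are therefore invariant under permutations of the *states* $x_2,\dots,x_L$. This symmetry is exact, although the symmetry under permutations of the fields is not.

The fixed point $x^*(h)$ solves $\psi(x)=h$. Write $x_*=x^*(H)$ and $I=[0,\max\{x_1,x_*\}]$. Every layer with field in $[0,H]$ maps $I$ into itself. The functions $G$ and $r$ are continuous on $I$ and smooth away from $0$.

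**Lemma 1.** *The following hold on $I$.*

1. *$G(0)=0$, the functions $G$ and $r$ are strictly increasing, and $G$ is strictly concave.*
2. *The ratio $w=r'/\psi'$ is strictly decreasing on $\{x>0:\psi'(x)>0\}$.*
3. *If $0<x'\le x$, then $r'(x)\le\max\{1,2\chi\}\,r'(x')$.*

*Proof.* Both $K'$ and $K''$ are positive and nondecreasing on $(0,1)$.

In (A), this gives the first claim. Here $r'=K''/K'$ and $w=K''/[K'(1-K')]$, evaluated at $1-x$. As $x$ grows, $K''$ does not increase and $K'$ strictly decreases. By (1), $K'\ge1/2$, so $K'(1-K')$ strictly increases. This proves the second claim. The third follows from $1/2\le K'\le\chi$.

In (M), $G'$ and $-G''$ are the mean and variance of $n$ under weights proportional to $\pi_ne^{-nx}$, and both are positive. Similarly, $r'$ and $-r''$ are the mean and variance of $n-1$ under weights proportional to $n\pi_ne^{-nx}$. Hence $r'$ is positive and nonincreasing, while $\psi'$ is strictly increasing. All three claims follow. ∎

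### 3.3 Optimal Schedules

Call a layer *saturated* if $h_\ell=H$.

**Theorem 2 (main result).** *In channel (M), and in channel (A) under (1), every optimal schedule vanishes strictly between its first and last unsaturated layers. That is,*
$$
(h_\ell)=(\underbrace{H,\dots,H}_{a},\;S,\;\underbrace{H,\dots,H}_{b}),\qquad S=(u)\ \text{ or }\ S=(u,0,\dots,0,v), \tag{3}
$$
*with $a,b\ge0$, with $u,v\in[0,H)$, and with a possibly empty run of zeros. Moreover, $h_L=\min\{B,H\}$. In channel (M), at most one field lies strictly between $0$ and $H$.*

The front-loaded step has $h_L<\min\{B,H\}$, so it is never optimal. In (M), the theorem leaves at most $2L$ explicit candidates.

We begin the proof with the last layer. The cost is strictly increasing in each of $h_1,\dots,h_{L-1}$ and independent of $h_L$. If $B\le H$, the unique optimum is therefore $(0,\dots,0,B)$.

Assume from now on that $B>H$, and let $J^*$ be the optimal cost. A vector in $[0,H]^L$ whose sum exceeds $B$ has a positive field before the last layer. Reducing that field, and others if needed, shows that
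$$
\textstyle\sum_\ell h_\ell>B\quad\Longrightarrow\quad J>J^*. \tag{4}
$$
Raising $h_L$ costs nothing, so every optimal schedule has $h_L=H$.

We next move individual states while holding all others fixed. An index $2\le\ell\le L$ is

- *raisable* if $h_{\ell-1}<H$ and $h_\ell>0$;
- *lowerable* if $h_{\ell-1}>0$ and $h_\ell<H$.

These conditions allow $x_\ell$ to be slightly increased or decreased, respectively, with all fields staying in $[0,H]$. For $k<n$,
$$
\begin{aligned}
h_k<H,\ h_n>0&\ \Longrightarrow\ (k,n]\text{ contains a raisable index},\\
h_k>0,\ h_n<H&\ \Longrightarrow\ (k,n]\text{ contains a lowerable index}.
\end{aligned}\tag{5}
$$
To see this, take the first index after $k$ whose field is positive, or below $H$, respectively.

**Lemma 2.** *In an optimal schedule, if $i$ is raisable, $j$ is lowerable and $i\ne j$, then $x_i<x_j$.*

*Proof.* We have $x_j\ge h_{j-1}>0$. If $\psi'(x_j)\le0$, lowering $x_j$ increases the sum (2), by strict convexity of $\psi$, and decreases $J$. This contradicts (4), so $\psi'(x_j)>0$.

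Suppose $x_i\ge x_j$, so that $\psi'(x_i)>0$ too. Raise $x_i$ until $\psi(x_i)$ has grown by $\varepsilon$, and lower $x_j$ until $\psi(x_j)$ has fallen by $\varepsilon$. Only $h_{i-1}$ and $h_j$ can increase, and both were below $H$. Only $h_i$ and $h_{j-1}$ can decrease, and both were positive. By (2), we obtain a schedule when $\varepsilon$ is small. By Lemma 1, the change in $J$ is strictly less than $\varepsilon[w(x_i)-w(x_j)]\le0$, a contradiction. ∎

A *peak* is a run $x_i=\dots=x_j=y$, with $2\le i\le j\le L$, such that $x_{i-1}<y$ and $x_{j+1}<y$.

**Lemma 3.** *An optimal trajectory has no peak. Hence $x_1,\dots,x_{L+1}$ is first nonincreasing and then nondecreasing.*

*Proof.* Suppose there is a peak. The fields inside it equal $\psi(y)$, and
$$
0\le h_j<\psi(y)<h_{i-1}\le H .
$$
Cut out the $j-i+1$ copies of $y$. The field that joins $x_{i-1}$ directly to $x_{j+1}$ is
$$
\tilde h=x_{j+1}-G(x_{i-1})=h_{i-1}+h_j-\psi(y)\in(h_j,h_{i-1}). \tag{6}
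$$
In particular, $0<\tilde h<H$. We restore the depth in one of two ways.

*Case 1: $x_{L+1}\le y$.* Append $j-i+1$ layers with field $\psi(y)$. By (6), the budget is again $B$. Since $G(x)+\psi(y)\le y$ for $x\le y$, the states that newly enter $J$ are at most $y$. The cost has not increased, so the new schedule is optimal. But its last field is $\psi(y)<H$, which is impossible.

*Case 2: $x_{L+1}>y$.* Let $n>j$ be the first index with $x_{n+1}>y$. Reinsert the copies of $y$ between $x_n$ and $x_{n+1}$. The fields entering and leaving them are $h'=y-G(x_n)$ and $h''=x_{n+1}-G(y)$. Since $x_n\le y<x_{n+1}$,
$$
\psi(y)\le h'<h_n,\qquad \psi(y)<h''\le h_n,\qquad h'+h''=h_n+\psi(y). \tag{7}
$$
All fields remain in $[0,H]$, and we have only permuted interior states. The new schedule is therefore optimal.

In the new schedule, the first reinserted copy of $y$ is raisable. The field $\tilde h>0$ precedes the field $h'<H$, so (5) gives a lowerable index whose state is one of the original $x_{j+1},\dots,x_n$. That state is at most $y$, contradicting Lemma 2. ∎

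*Proof of Theorem 2.* Suppose that $\ell_1<\ell_2<\ell_3$ satisfy $h_{\ell_1}<H$, $h_{\ell_2}>0$ and $h_{\ell_3}<H$. Since $h_L=H$, we have $\ell_3<L$. By (5), there are a raisable $i\in(\ell_1,\ell_2]$, a lowerable $j\in(\ell_2,\ell_3]$ and a raisable $k\in(\ell_3,L]$. Lemma 2 gives $x_j>\max\{x_i,x_k\}$, contradicting Lemma 3. This proves (3).

In (M), suppose that $h_i,h_j\in(0,H)$ with $i<j$. Then $j<L$. Replace these fields by $h_i+\tau$ and $h_j-\tau$. Both $G$ and $r$ are increasing and concave, so every term of $J$ is concave in $\tau$. The state $x_{i+1}$ is affine and nonconstant in $\tau$, so $r(x_{i+2})$ is strictly concave. This term belongs to $J$ because $i+2\le L$. Thus $\tau=0$ is not a minimum. ∎

It remains to divide the budget between the blocks.

**Theorem 3.** *Under the assumptions of Theorem 2, every optimal schedule satisfies the following.*

1. *If $c_1\ge c^*(H)$, then $a=0$. If in addition the channel is (M) and $B/H$ is an integer, the back-loaded step is the unique optimum.*
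2. *If $c_1<c^*(H)$ and $B\le(L-1)H$, then $|a-b|\le C$. The constant depends on the channel, $K$, $H$ and $c_1$, but not on $L$ or $B$.*

In the second case, the two blocks incur excess costs of order $\lambda(H)^a$ and $\lambda(H)^b$, and the optimum balances them. App. B gives the proof.

### 3.4 The Effective Correlation Length

At the edge of chaos, Lemma 1 says that $r$ is a concave function of $\psi$. Together with (2), this turns the Jensen and chord bounds of Fernandez Sarmiento (2026) into bounds on the exact response.

**Theorem 4.** *Under the assumptions of Theorem 2, let $\chi=1$. Every schedule satisfies*
$$
\frac{B-x_*}{H\,\xi(H)}\ \le\ -\log R\ \le\ \frac{L}{\xi(\bar h)}+x_1\,w\big(x^*(\bar h)\big). \tag{8}
$$
*As $L\to\infty$ with $H$ and $f=\bar h/H$ fixed:*

1. *Schedules of the form (3), including the optimal ones, have $\xi_{\rm eff}\to\xi(H)/f$.*
2. *Uniform dropout has $\xi_{\rm eff}\to\xi(\bar h)$, the smallest possible limit.*
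3. *For a fixed integer $P\ge2$ and $f=1/P$, saturating every $P$-th layer gives*
$$
\lim_{H\to0}\ \lim_{L\to\infty}\ \frac{\xi_{\rm eff}}{\xi(\bar h)}=1,
$$
*where $L$ runs over multiples of $P$.*

The proof is in App. C. For an additive channel in the class $s$, Theorem 1 shows that the large-depth gain of the optimum over uniform dropout satisfies
$$
\frac{\xi(H)}{f\,\xi(fH)}\longrightarrow f^{-1/(1+s)}\qquad(H\to0).
$$
At $s=1$ this is the factor $\sqrt{H/\bar h}$ predicted by the local approximation. That approximation assigns the same factor to the periodic schedule, whose true factor is $1$.

## 4. Examples

**ReLU.** Here $K'(c)=1-\pi^{-1}\arccos c$, which is at least $1/2$ on $[0,1]$. Condition (1) always holds, so Theorems 2–4 apply to both channels.

**A budget on dropout probabilities.** In (M) we fixed $\sum_\ell-\log\rho_\ell$, whereas experiments usually fix $\sum_\ell(1-\rho_\ell)$. The two agree to first order. The preference for the ends of the network also holds exactly for the second budget (App. D).

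**Proposition 5.** *In channel (M) with $0<c_1<1$, fix $\sum_\ell(1-\rho_\ell)$ and require $e^{-H}\le\rho_\ell\le1$. For every maximizer of $R$, the dropout probabilities are first nonincreasing and then nondecreasing in depth. Either part may be empty.*

**The constant in (1) cannot be lowered.** In (A), take the ordered kernel $K(c)=(3+c^2)/4$ and $c_1=1$. Given $\varepsilon>0$, a small cap ensures $1/2-\varepsilon\le K'\le1/2$ along all trajectories. Now $w=1/[2K'(1-K')]$ is strictly increasing in $x$, so $r$ is strictly convex in $\psi$.

As $L\to\infty$, uniform dropout has $J/L\to r(x^*(\bar h))$. All schedules of the form (3) have the larger limit $(1-f)r(0)+fr(x_*)$, because each constant-field run converges to its fixed point uniformly on $I$. For large $L$, none of them is optimal.

## 5. Conclusions

In the two channels studied here, the exact response depends on where dropout is placed. Permuting the states of a trajectory preserves both its response and its budget. This symmetry forces optimal dropout to the boundaries of the network, under (1) in the additive case. At the edge of chaos, the local fixed-point approximation gives the right large-depth value for blocks. It misses both their optimal position and the loss caused by interleaving.

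## 6. Limitations

Our results concern linear response at initialization and infinite width. They make no claim about generalization, and so do not conflict with the experiments favoring front-loading in Fernandez Sarmiento (2026). At the edge of chaos, two blocks improve on the front-loaded step only by a factor in $R$ that is subexponential in depth (Theorem 4).

We require a scalar map and a positive input correlation. A non-homogeneous activation with uncompensated dropout has variance transients that we do not treat. The constant in Theorem 3 is not explicit. For the probability budget, we prove a U shape but not the block form (3).

## Appendix A. Derivation of the Exponents

We use three standard facts (Bingham et al., 1987, §1.5; Feller, 1971, XIII.5).

- If a continuous $g$ has index $\sigma>-1$ at $0$, then $\int_0^xg\sim xg(x)/(1+\sigma)$.
- A continuous, strictly increasing function of index $\sigma>0$ has an inverse of index $1/\sigma$. Substituting it into a regularly varying function multiplies the indices.
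- If $\tau_n>0$ is monotone and $\sigma>0$, then $\sum_n\tau_n(1-m)^n$ has index $-\sigma$ as $m\to0$ if and only if $\tau_n$ has index $\sigma-1$.

### A.1 Proof of Theorem 1

The fixed point satisfies $\psi(m)=h$, and $1-\lambda=\psi'(m)=1-K'(1-m)$. The function $\psi'$ is increasing and concave, with $\psi'(0)=0$. Therefore
$$
\tfrac12m\psi'(m)\le\psi(m)\le m\psi'(m), \tag{9}
$$
which is the stated inequality. Also $m'(h)=1/\psi'(m(h))\sim\xi(h)$ as $h\to0$.

Suppose $\psi'$ has index $s$. Monotonicity gives $s\ge0$. Then $m\psi'/\psi\to1+s$, and (9) gives $s\le1$. The inverse $m(h)$ has index $1/(1+s)$, so $\xi$ has index $-s/(1+s)$.

Conversely, suppose $\xi$ has index $-\nu$. Concavity gives $m=O(\psi'(m))$, so (9) gives $h=O(\psi'(m)^2)$. Thus $\xi=O(h^{-1/2})$ and $\nu\le1/2$. Integrating $m'$ shows that $m$ has index $1-\nu$. Hence $\psi$ has index $1/(1-\nu)$, and $\psi'=1/(m'\circ\psi)$ has index $\nu/(1-\nu)$.

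The tail criterion follows from the third fact, with $\sigma=1-s$, and the identity
$$
\frac{\psi'(m)}m=\sum_{n\ge0}(1-m)^n\sum_{k\ge n+2}k\pi_k .
$$

To attain $0<s<1$, take $\pi_k\propto k^{-2-s}$ for $k\ge2$. For $s=0$, take $\pi_k\propto(k\log k)^{-2}$ for $k\ge2$, and for $s=1$ keep only $k=2$. Set $\pi_1=0$, normalize so that $\sum k\pi_k=1$, and put the remaining mass in $\pi_0$. This kernel is realized by $\phi=\sum_{k\ge2}\sqrt{\pi_k/k!}\,\mathrm{He}_k$, with $q=\sigma_w^2=1$ and $\sigma_b^2=\pi_0$. ∎

### A.2 The Remaining Entries of Table 1

Let $s>0$. As Fernandez Sarmiento (2026) does for ReLU, detune the map to $1-(1+t)(1-K(c))-h$. Its stable fixed point obeys
$$
h=(1+t)\psi(m)-tm,\qquad 1-\lambda=(1+t)\psi'(m)-t=1/\partial_hm .
$$
Set $h=0$. For $t<0$, we have $m=0$ and $1-\lambda=|t|$. For $t\to0^+$, we have $\psi(m)/m=t/(1+t)$, so $m$ has index $\beta=1/s$ and $1-\lambda\sim st$. On both sides, $\xi$ and $\partial_hm$ have index $-1$ in $|t|$, which means $\nu_t=\gamma=1$.

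The potential whose derivative is the equation of state has stationary value
$$
(1+t)\int_0^m\psi-\frac{tm^2}2\sim-\frac{s}{2(2+s)}\,tm^2\qquad(t\to0^+).
$$
Its magnitude has index $2-\alpha=1+2/s$.

Finally, let $t=h=0$. Slack (1968) proved that if $\psi$ has index $1+s$ with $0<s\le1$, then the orbit of $K$ starting from $0$ satisfies $\psi(m_\ell)/m_\ell\sim1/(s\ell)$, where $m_\ell=1-c_\ell$. Any orbit with $c_1\in(0,1)$ lies between two shifts of that one. Thus $m_\ell$ has index $-\theta_{\rm rel}=-1/s$.

## Appendix B. Dividing the Budget

### B.1 Proof of Theorem 3, Part 1

Suppose $x_1\le x_*$ and $a\ge1$. Then $B>H$, since otherwise $h_1=0$. The index $a+1$ is lowerable. Since $h_L=H$, (5) and Lemma 2 give $k>a+1$ with $x_k<x_{a+1}$.

If $x_1<x_*$, the initial saturated layers strictly increase the state. Then $x_{a+1}>\max\{x_1,x_k\}$, contradicting Lemma 3.

If $x_1=x_*$, then $x_2=x_*$ and $x_{L+1}<x_*$. Moving the first layer to the end replaces the term $r(x_*)$ in $J$ by $r(x_{L+1})$, a strict improvement.

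So $a=0$. In (M) with integer $B/H$, Theorem 2 excludes partially filled layers, and only the back-loaded step remains. ∎

### B.2 Proof of Theorem 3, Part 2

Now $x_1>x_*$. If $B\le H$, then $a=0$ and $b\le1$. We may therefore assume $B>H$, so that $b\ge1$. All constants below, including those in $\asymp$ and $O(\cdot)$, depend only on the channel, $K$, $H$ and $c_1$.

We write $S$ both for the middle string in (3) and for the map it induces on states. Its total deficit $\sum(H-h_\ell)$ is $LH-B\ge H$. By (3), a field at most $H/2$ occurs among its first two entries, and also among its last two.

Let $x^\circ<x_*$ be the largest zero of $\psi$. Every layer preserves $(x^\circ,x_1]$. On this interval, $\psi>0$ and $0<G'<1$. In particular, $S$ is $1$-Lipschitz on $[x_*,x_1]$.

Let $T(x)=G(x)+H$ and $\lambda=G'(x_*)=\lambda(H)$. By monotonicity, $T^n\to x_*$ uniformly on $I$. The convergence is geometric because $\lambda<1$. Moreover, $T(I)\subset[H,x_1]$, where $\log G'$ is Lipschitz, and $G'\asymp1$ on $I$. The chain rule gives
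$$
(T^n)'\asymp\lambda^n\quad\text{on }I. \tag{10}
$$

Starting from a state $y$, let $y_\ell=T^{\ell-1}y$. Let $z_\ell$ be the trajectory with $z_1=y$ that passes through $S$ and then through saturated layers forever. Define
$$
U(y)=\sum_{\ell\ge1}\big[r(y_\ell)-r(x_*)\big],\qquad V(y)=\sum_{\ell\ge1}\big[r(z_\ell)-r(x_*)\big],\qquad W=V-U .
$$
By (10), these series converge and can be differentiated termwise for $y>0$. Also $U(x_*)=0$, and $U'\asymp1$ on $[H,x_1]$.

**Lemma 4.** *We have $W'\asymp1$ on $[x_*,x_1]$, uniformly in $S$.*

*Proof of the lower bound.* Put $D_\ell=\prod_{k<\ell}G'(z_k)$ and $E_\ell=\prod_{k<\ell}G'(y_k)$. Both decrease from $1$ to $0$. Since $z_\ell\le y_\ell$, we have $D_\ell\ge E_\ell$. Using $r'=w\,(1-G')$,
$$
V'=\sum_\ell w(z_\ell)(D_\ell-D_{\ell+1}),\qquad U'=\sum_\ell w(y_\ell)(E_\ell-E_{\ell+1}).
$$
The sequence $w(y_\ell)$ is nondecreasing and bounded. Summation by parts therefore gives $\sum_\ell w(y_\ell)(D_\ell-D_{\ell+1})\ge U'$. Hence
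$$
W'\ge\sum_\ell\big[w(z_\ell)-w(y_\ell)\big](D_\ell-D_{\ell+1})\ge\big[w(z_3)-w(y_3)\big]\psi'(z_3)D_3 .
$$
One of the first two fields is at most $H/2$, so $y_3-z_3\ge G'(x_1)H/2$. Both states lie in the compact interval $[G(G(x_*)),x_1]\subset(x^\circ,x_1]$. There $w$ is continuous and strictly decreasing, and $\psi'>0$. Since $D_3\ge G'(x_1)^2$, the right side is bounded below by a positive constant.

*Proof of the upper bound.* It suffices to bound $V'=\sum_\ell r'(z_\ell)D_\ell$. Integrating the third claim of Lemma 1 gives
$$
r'(x)(x-x')\le C\,[r(x)-r(x')]\qquad(0\le x'<x\le x_1). \tag{11}
$$
Each $z_\ell$ is a nonnegative concave function of $y\in I$, so $D_\ell\le z_\ell/y\le z_\ell/x_*$. By (11) with $x'=0$, each individual term of $V'$ is $O(1)$.

Let $d$ be the length of $S$. For $2\le\ell\le d-1$ the field vanishes, so $\psi(z_\ell)=z_\ell-z_{\ell+1}$. Concavity then gives
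$$
\psi(z_{\ell+1})=G(z_\ell)-G(z_{\ell+1})\ge G'(z_\ell)\,\psi(z_\ell).
$$
In this range, $D_\ell\le(z_\ell-z_{\ell+1})/\psi(z_2)$, and $\psi(z_2)\ge\psi(G(x_*))>0$. By (11), the corresponding terms are bounded by a telescoping sum of size $O(1)$.

For $\ell\ge d+2$, we have $z_\ell\in[H,x_1]$, and (10) gives $D_\ell=O(\lambda^{\ell-d})$. These terms also sum to $O(1)$. Only $\ell=1,d,d+1$ remain, and they were bounded individually. ∎

To finish, keep $S$ fixed and let $n=a+b$. Consider the schedule with $i$ saturated layers before $S$ and $j=n-i\ge1$ after it. With $y=T^ix_1$, its cost is
$$
J_{i,j}=Lr(x_*)+U(x_1)+W(y)-U(T^jSy).
$$
Subtract the quantity $J_0=Lr(x_*)+U(x_1)+W(x_*)$, which does not depend on $i$:
$$
J_{i,j}-J_0=\big[W(y)-W(x_*)\big]+\big[-U(T^jSx_*)\big]-\big[U(T^jSy)-U(T^jSx_*)\big].
$$
We estimate the three brackets in turn.

- The first is $\asymp\lambda^i$, by Lemma 4 and (10).
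- For the second, a trajectory from $x_*$ stays at or below $x_*$, and one of the last two fields of $S$ is at most $H/2$. Concavity gives $\lambda H/2\le x_*-Sx_*\le x_*$. By (10), the bracket is $\asymp\lambda^j$.
- The third is $O(\lambda^n)$, by (10) and the Lipschitz bound on $S$.

Comparing the optimum with $i=\lfloor n/2\rfloor$ now yields $\lambda^a+\lambda^b=O(\lambda^{n/2})$. Hence $\min\{a,b\}\ge n/2-O(1)$, which is the claim. ∎

## Appendix C. Bounds on the Exact Response

We prove Theorem 4. When $\chi=1$, we have $r(0)=\psi(0)=\psi'(0)=0$, and $r$ is a concave function of $\psi$ on all of $I$. The rate $1/\xi(h)$ equals $r(x^*(h))$ in (A) and $r(x^*(h))+h$ in (M). Write $\bar x=x^*(\bar h)$.

Sum the tangent bound $r(x)\le r(\bar x)+w(\bar x)[\psi(x)-\bar h]$ along the trajectory. By (2),
$$
J\le Lr(\bar x)+w(\bar x)x_1 .
$$
For the lower bound, replace $x_1$ by $0$, which cannot increase $J$. All states then lie in $[0,x_*]$, where the chord bound $r\ge\psi\,r(x_*)/H$ holds. By (2),
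$$
J\ge(B-x_*)\,r(x_*)/H .
$$
These bounds give (8) in (A). Adding $B$ gives it in (M).

A run of constant field converges to its fixed point uniformly on $I$, by monotonicity. Schedules of the form (3) therefore have $J/L\to fr(x_*)$, and the uniform schedule has $J/L\to r(\bar x)$. Together with (8), this proves parts 1 and 2.

For the periodic schedule, the map over one period is increasing and continuous on $I$. The trajectory thus converges to a periodic orbit. On this orbit the state rises by at most $H$ in total per period, and $\psi$ has mean $\bar h$ by (2). Every state on the orbit is therefore at least $\bar x-H$.

As $H\to0$, we have $H/\bar x=P\psi(\bar x)/\bar x\to0$. The third claim of Lemma 1 gives
$$
r(\bar x)-r(\bar x-H)\le\frac{2H}{\bar x-H}\,r(\bar x-H).
$$
So $\lim_{L\to\infty}\xi_{\rm eff}^{-1}\ge(1-o(1))/\xi(\bar h)$. The upper bound in (8) completes part 3. ∎

## Appendix D. The Probability Budget

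We prove Proposition 5. The problem is to minimize $J+\sum_\ell h_\ell$, which is strictly increasing in every field, with $\sum_\ell(1-e^{-h_\ell})$ fixed.

Suppose an optimal trajectory has a peak, and apply the construction in Lemma 3. It preserves $\sum_\ell h_\ell$ and does not increase $J$. On the multiset of fields, it replaces $(h_{i-1},h_j)$ by $(\tilde h,\psi(y))$. In Case 2, it then replaces $(h_n,\psi(y))$ by $(h',h'')$.

By (6) and (7), each new pair has the same sum as the old pair and lies between its members, strictly so in the first replacement. Since $1-e^{-h}$ is strictly concave, the probability budget strictly increases. Reducing fields to restore it gives a better schedule, a contradiction. So the trajectory is first nonincreasing and then nondecreasing.

For $2\le\ell\le L+1$, let $\mu_\ell=\partial J/\partial h_{\ell-1}\ge0$. These derivatives are finite because $c_1<1$ makes all states positive. They satisfy
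$$
\mu_{L+1}=0,\qquad \mu_\ell=r'(x_\ell)+G'(x_\ell)\mu_{\ell+1}.
$$
The differences $\Delta_\ell=\mu_\ell-\mu_{\ell+1}$ obey $\Delta_L>0$ and, for $2\le\ell<L$,
$$
\Delta_\ell=\big[r'(x_\ell)-r'(x_{\ell+1})\big]+\big[G'(x_\ell)-G'(x_{\ell+1})\big]\mu_{\ell+2}+G'(x_\ell)\Delta_{\ell+1}.
$$
In (M), both $r'$ and $G'$ are nonincreasing. Backward induction gives $\Delta_\ell>0$ on the rising part of the trajectory. On the falling part, $\Delta_{\ell+1}\le0$ implies $\Delta_\ell\le0$. Thus $(\mu_\ell)$ is first nondecreasing and then nonincreasing.

If $h_i>h_j$, we may transfer a small amount of dropout probability from layer $i$ to layer $j$. Optimality requires
$$
(1+\mu_{i+1})e^{h_i}\le(1+\mu_{j+1})e^{h_j},
$$
and hence $\mu_{i+1}<\mu_{j+1}$. A field exceeding both an earlier field and a later one would therefore give a value of $\mu$ below both an earlier value and a later one. The shape of $(\mu_\ell)$ rules this out. ∎
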